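# How Much Symmetry Does Lemke's Method for Quadratic Programs Need?

Claude

*Autonomous unpublished manuscript*

Lemke's dual method of 1962 never evaluates the functional it minimizes. With one transposition, it can therefore be applied to an affine variational inequality whose matrix is positive definite but not symmetric. This paper determines how much asymmetry the method tolerates, measured by the angle of the numerical range. With $m$ variables and $n$ constraints, the critical angle is $\pi/\min(n,m+1)$. Below it, a last-in-first-out rule, with exchanges of length zero at degenerate points, solves every problem or proves it infeasible. Above it, every matrix admits constraints on which no rule terminates. Lemke's own rule can cycle at an angle exponentially small in $n$. The same results hold for the nonsymmetric Goldfarb–Idnani method.

## 1. Introduction

The problem studied here is to find a point $x$ with

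$$A^Tx\le d_0 \tag{1}$$

such that

$$(x'-x)^T(Q_0x-a)\ge 0\quad\text{for every } x' \text{ satisfying (1)}. \tag{2}$$

The matrix $A$ is $m\times n$. The matrix $Q_0$ is positive definite, in the sense that $x^TQ_0x>0$ for real $x\ne0$. Arithmetic is exact throughout.

When $Q_0$ is symmetric, this is the quadratic program solved by Lemke [9]. His method starts at $Q_0^{-1}a$, keeps the multipliers non-negative, and terminates however the violated constraints are selected. The proof rests on the decrease of a functional. Without symmetry the iterations still make sense, but the functional is gone. We ask how far $Q_0$ may depart from symmetry before termination is lost.

The closest earlier work is that of Bemporad [3], who carried the related method of Goldfarb and Idnani [6] over to nonsymmetric $Q_0$ in order to compute equilibria of games. He showed that its steps are well defined, gave no guarantee of termination, and asked for conditions that would provide one.

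For a positive definite matrix $C$, define its *angle* by

$$\varphi(C)=\max\{\,|\arg \zeta^*C\zeta| : \zeta\ne0 \text{ complex}\,\}.$$

Thus $0\le\varphi(C)<\pi/2$, and the angle is zero exactly when $C$ is symmetric.

The method is described in Section 3. A *run* is any sequence of iterations that it permits, starting from zero multipliers. A *stage* is the work done on one selected constraint. *Lemke's rule* selects a most violated constraint. The *stack rule* selects the most recently dropped of the violated constraints, or any violated constraint if none of them has been dropped before. It also makes some exchanges of length zero at degenerate points.

**Theorem 1.** *Fix $Q_0$ and $n$, and let $N=\min(n,m+1)$.*

*(a) If $\varphi(Q_0)<\pi/N$, then for all $A,a,d_0$ the stack rule stops within $2^n-1$ stages, with the solution or with a proof that (1) is infeasible.*

*(b) If $\varphi(Q_0)>\pi/N$, there are $A,a,d_0$ for which no run stops.*

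**Theorem 2.** *Fix $Q_0$ and $n$, and let $M=\min(n,m)$.*

*(a) If $\varphi(Q_0)<\pi/M$ and the problem has a solution, some run reaches it in at most $M$ iterations without dropping a constraint.*

*(b) If $\varphi(Q_0)>\pi/M$, there is a problem with a solution for which no run stops.*

**Theorem 3.** *(a) If $\varphi(Q_0)<\pi/2^{n+1}$, every run stops.*

*(b) For every $n\ge9$ there is a problem with a solution, with $m=n$ and $\varphi(Q_0)\le 2\pi/2^{\lfloor n/3\rfloor}$, on which Lemke's rule repeats a cycle of active sets forever.*

All three theorems also hold for the method of [3], without equality constraints. No nondegeneracy assumption is made.

Section 2 supplies a substitute for the functional, and Section 3 proves Theorem 1(a). Section 4 proves Theorems 1(b) and 2, and Section 5 proves Theorem 3. A small example and a discussion of earlier work follow.

## 2. The Derived Problem

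As in [9], put

$$x=Q_0^{-1}(a-Ay),\qquad Q=A^TQ_0^{-1}A,\qquad d=d_0-A^TQ_0^{-1}a .$$

The slack in (1) is then $z(y)=d+Qy$, and the problem becomes

$$y\ge0,\qquad z(y)\ge0,\qquad y^Tz(y)=0. \tag{3}$$

We have $u^TQu\ge0$, with equality only if $Au=0$. A vector $u\ge0$ with $Au=0$ and $u^Td_0<0$ proves that (1) is infeasible. We call such a vector a *certificate*.

Write $p\to p'$, and call this an *arrow*, if

$$z(p')^T(p'-p)\le0 .$$

The arrow is *proper* if $z(p)^T(p'-p)<0$. The two products differ by $(p'-p)^TQ(p'-p)$. Hence an arrow is proper if its defining inequality is strict, and also if $Ap'\ne Ap$.

The substitution $\zeta=C\eta$ shows that $\varphi(C^{-1})=\varphi(C)$. Also $\varphi(W^TCW)\le\varphi(C)$ whenever $W$ has independent columns. The following lemma is essentially Asplund's description of cyclically monotone matrices [1].

**Lemma 1.** *Let $C$ be positive definite of order $m$, let $N$ be any positive integer, and read indices cyclically.*

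*(a) If $\varphi(C)<\pi/N$ and $L\le N$, then $\sum_{j=1}^L(w_j-w_{j-1})^TCw_j>0$ unless all the $w_j$ are equal.*

*(b) If $\varphi(C)>\pi/N$, there are $w_1,\dots,w_N$ for which the numbers $H_{ij}=w_i^TCw_j$ satisfy*

$$H_{j-1,j}>\max(H_{j-1,j-1},H_{jj})\quad\text{for all } j. \tag{4}$$

*They may be chosen linearly independent if $N\le m$, and affinely independent if $N\le m+1$.*

*Proof.* (a) Let $\rho=e^{2\pi i/L}$ and expand $w_j=\sum_{h=0}^{L-1}\rho^{jh}\hat w_h$. The sum equals

$$L\sum_{h=1}^{L-1}(1-\rho^h)\,\hat w_h^*C\hat w_h .$$

Since $|\arg(1-\rho^h)|\le\pi/2-\pi/L$, every term with $\hat w_h\neq0$ has positive real part.

(b) Let $P$ and $K$ be the symmetric and skew parts of $C$. Then $\tau=\tan\varphi(C)$ is the spectral norm of $P^{-1/2}KP^{-1/2}$. So there are $P$-orthonormal vectors $e,f$ with $e^TKf=\tau$. Put $\delta=2\pi/N$ and $w_j=e\cos j\delta+f\sin j\delta$. Then $H_{jj}=1$ and $H_{j-1,j}=\cos\delta+\tau\sin\delta$. The latter exceeds 1 because $N\ge3$ and $\tau>\tan(\delta/2)$. A small perturbation gives the independence. ∎

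**Corollary.** *If $\varphi(Q_0)<\pi/N$, a closed chain of at most $N$ arrows contains no proper arrow.*

*Proof.* For a closed chain $p_1,\dots,p_L$,

$$\sum_j z(p_j)^T(p_j-p_{j-1})=\sum_j(Ap_j-Ap_{j-1})^TQ_0^{-1}Ap_j .$$

No term on the left is positive. By Lemma 1(a), the $Ap_j$ are all equal, and so every term is zero. As $z$ has the same value at all the $p_j$, no arrow is proper. ∎

## 3. The Algorithm

### Preliminaries

The method maintains a point $y\ge0$ and a nonsingular matrix $B$ with columns $b_j$. The rows of $B^{-1}$, written as columns, are the *directions* $b^j$. Initially $y=0$ and $B=I$.

Some columns are *restricted*; initially all are. A restricted column is a unit vector $e_k$ with $y_k=0$, and the variable $k$ is then also called restricted. The other columns and variables are *free*. If $F$ is the set of free variables, the directions of the free columns form a basis for the vectors supported in $F$.

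### One Iteration

Let $\omega_j=(b^j)^Tz$.

* **Case I.** If some free column has $\omega_j\ne0$, select one such column.
* **Case II.** Otherwise $z_F=0$, and we call $y$ a *base point*. A restricted column $b_j=e_r$ then has $\omega_j=z_r$. If $z\ge0$, stop with a solution of (3). If not, select a restricted column with $z_r<0$. The variable $r$ *enters* $F$.

Move from $y$ along $u=-(\operatorname{sign}\omega_j)\,b^j$ until the first of two events occurs.

* **Type a.** The product $u^Tz$ reaches zero. Replace $b_j$ by the free column $Q^Tb^j$.
* **Type b.** A variable $k$ with $u_k<0$ reaches zero. Replace $b_j$ by the restricted column $e_k$. The variable $k$ is *dropped*.

A tie counts as type b. If neither event occurs, $u$ is a certificate and we stop. When the new column is $c$, the direction $b^j$ is rescaled, and every other direction receives the multiple of $b^j$ that makes it orthogonal to $c$.

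For symmetric $Q$ this is the iteration of [9], where the new free column is written $Qb^j$. We use the transpose because $Q^Tb^j$ is the normal of the hyperplane on which the step ends.

A stage extends from one Case II selection to the next. A run is *tidy* if it closes each stage with two kinds of *null exchange*, neither of which moves $y$:

1. Drop each free variable $k$ with $y_k=0$, putting $e_k$ in place of a free column whose direction has nonzero $k$th component.
2. Make the type a replacement on each free column that has not had one since the last drop.

The stack rule is always run tidily.

### Proof of Termination

Consider a stage that starts at the base point $y$, with free set $S$ and entering variable $r$. Let $p_1,\dots,p_c$ be the points at which its successive drops occur. Put $p_0=y$, and let $p_{c+1}$ be the next base point, if there is one. We write $S+r$ for $S\cup\{r\}$.

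**Lemma 2.** *Stages have the following properties.*

*(i) A stage is finite, and its points are non-negative and supported in the current free set, which lies in $S+r$. It ends at a base point or with a certificate supported in $S+r$.*

*(ii) Each $p_{i-1}\to p_i$ is an arrow, and is proper unless $p_{i-1}=p_i$. The first variable dropped is not $r$.*

*(iii) In a tidy run, $y_S>0$ and the columns $A_S$ are independent. The first step follows the unique vector $u$ with*

$$u_r=1,\qquad \operatorname{supp}u\subset S+r,\qquad (Qu)_S=0, \tag{5}$$

*until $z_r$ or a variable of $S$ reaches zero. Unless $u$ is a certificate, this step ends at $p_1=y+\theta u$, with $\theta>0$ and $z_r(p_1)\le0$.*

Nothing else about the iterations will be used in the proofs of the theorems.

For the stack rule, keep the restricted variables in a stack, and put each dropped variable on top. Order the initial stack from the top downward by time of first entry in the run under study, with variables that never enter at the bottom. The entering variable is then always the highest one with $z_r<0$.

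When $r$ enters, leave a *marker* for $r$ in its place and erase all markers above it. The markers serve only in the proof.

**Lemma 3.** *If $\varphi(Q_0)<\pi/\min(n,m+1)$, the stack rule never drops a variable whose marker is present.*

Theorem 1(a) follows from these lemmas. By Lemma 3 the markers belong to distinct free variables, so the stack has at most $n$ entries. Read it from the bottom as a binary word, with 1 for a marker and 0 for a variable, and pad it with zeros to length $n$. A drop leaves the word unchanged. An entry turns a 0 into a 1 and preserves the earlier digits. The word therefore increases lexicographically at each stage, and there are at most $2^n-1$ stages.

### Proof of Lemma 2

Take any succession of type a exchanges, and let $U$ be the span of the directions used. We claim that after them:

* the directions of the replaced columns span $U$;
* $z$ is orthogonal to $U$;
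* every other direction $b$ has $Qb$ orthogonal to $U$.

Argue by induction. A column already replaced has $\omega_j=0$ and is not selected again. So the next direction $u$ has $Qu\perp U$, and motion along it preserves $z\perp U$. If the step is of type a, it also gives $u^Tz=0$. The update adds multiples of $u$ to the other directions $b$ so that $u^TQb=0$. This proves the claim.

In particular there are at most $n$ exchanges between drops, and (i) follows.

The passage from $p_{i-1}$ to $p_i$ consists of such a succession and at most one type b step $\theta u$, with $\theta\geq 0$. At its end $z\perp U$ and $\theta u^Tz\le0$, so it is an arrow. If a type a step has positive length, the first such step has a direction $v$ with $v^Tz(p_{i-1})<0=v^Tz(p_i)$. Then $Ap_{i-1}\ne Ap_i$, and the arrow is proper. If only the last step has positive length, the arrow is proper by the choice of sign of $u$.

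Suppose that $r$ were dropped first. Then $z(y)^T(p_1-y)=0$, so all steps up to $p_1$ would have length zero. The first would be of type b, and would drop a variable with $u_k<0$. But $u_r=1$. This proves (ii).

For (iii), use induction on the stages. The first kind of null exchange gives $y_S>0$. After the second kind, the claim holds with $U$ the space of all vectors supported in $S$. Hence the entering direction satisfies (5), and it is unique because $Q_{SS}$ is positive definite. If the first step is of type a, it ends at a base point that is positive on $S+r$. If it is of type b, it ends at the first drop.

It remains to preserve independence. If $A_{S+r}$ has dependent columns, its null vector, suitably scaled, satisfies (5) and so equals $u$. The first step then gives a certificate or drops a variable with $u_k\ne0$, which restores independence. Later drops preserve it. In particular $b^TQb>0$ for every free direction $b$ at the end of the stage, so the null exchanges are legitimate. ∎

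*Remark.* In the method of [3, 6], every step of a stage follows the vector (5), with $S$ reduced by the variables already dropped. The slacks of the remaining members of $S$ stay zero, and $z_r$ stays negative until the stage ends. Each step is thus an arrow, proper unless it has length zero, and $r$ is never dropped. The independence argument above applies unchanged. So Lemma 2 holds for that method, where "tidy" means only that zero multipliers are dropped at the end of a stage. This is why the theorems cover it.

### Proof of Lemma 3

Suppose otherwise, and stop the run at the first offending drop, that of a variable $r_1$. We shall construct a closed chain forbidden by the Corollary.

Let the markers from that of $r_1$ upward belong to $r_1,\dots,r_l$. They were placed in this order, in stages that we number $1,\dots,l$; other stages may lie between these. Stage $l$ is the current one. Let $y^i$ and $S_i$ be the base point and free set at the start of stage $i$. Let $V_i$ consist of $S_i$ and the variables then above $r_i$, and put $W_i=V_i+r_i$.

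The rule gives $z(y^i)\ge0$ on $V_i$. Since $z(y^i)^Ty^i=0$,

$$q\to y^i\quad\text{for every } q\ge0 \text{ supported in } V_i. \tag{6}$$

The stack beneath a marker does not change while the marker is present. Hence $W_1\supset\dots\supset W_l$, and all points from stage $i$ onward are supported in $W_i$.

*The position of $r_{i+1}$.* For $i<l$, the variable $r_{i+1}$ and everything beneath it were already in place at the end of stage $i$. This is clear if no stage intervenes. Otherwise consider the lowest position selected in an intervening stage. It existed at the end of stage $i$, and until stage $i+1$ nothing beneath it changed. Once placed, its marker survived until stage $i+1$. No marker now lies between those of $r_i$ and $r_{i+1}$, so $r_{i+1}$ lay beneath that position.

*The chain.* Put $r_{l+1}=r_1$ and $y^{l+1}=y^1$. Call the index $i$ *long* if $r_{i+1}$ was dropped in stage $i$, say as the $c_i$th drop, and *short* otherwise. The index $l$ is long.

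If $i$ is short, $r_{i+1}$ and all variables beneath it were restricted when stage $i$ began. So $S_i\subset V_{i+1}$, and (6) gives $y^i\to y^{i+1}$.

If $i$ is long, the drop points of stage $i$ give

$$y^i\to p_1\to\dots\to p_{c_i}\to y^{i+1}.$$

The last arrow follows from (6). For $i<l$, the set $V_{i+1}$ is exactly the free set just after the $c_i$th drop. For $i=l$, the point $p_{c_l}$ is supported in $W_1\setminus\{r_1\}=V_1$.

Together these arrows form a closed chain with $l+\sum_{i\text{ long}}c_i$ vertices.

*Shortening the chain.* Let $i$ be long. Let $q$ be the predecessor of $y^i$, which is supported in $V_i$, and let $p=y^i+\theta u$ be its successor. By Lemma 2, $y^i\to p$ is proper. In two situations $q\to p$ is also a proper arrow, and we then omit $y^i$.

1. Suppose $V_i=S_i$. Since $z(p)$ vanishes on $S_i$, we have $z(p)^T(p-q)=\theta z_{r_i}(p)\le0$. The arrow is proper if $Ap\ne Aq$. If $Ap=Aq$, then $(p-q)/\theta$ satisfies (5), so $q=y^i$, and it is again proper.
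2. Suppose $|S_i|=m$. Then $A_{S_i+r_i}$ has dependent columns, so $Au=0$ and $z(p)=z(y^i)$. Hence
$$z(p)^T(p-q)=\theta z_{r_i}(y^i)+z(y^i)^T(y^i-q)<0 .$$

The predecessor $q$ is a drop point or the base point of a short index, so it is never itself omitted. The shortened chain is therefore closed, and it contains a proper arrow.

*Counting the vertices.* For long $i<l$, the set $W_{i+1}$ is $S_i+r_i$ less the first $c_i-1$ variables dropped in stage $i$. Define $W_{l+1}$ by the same formula. We stopped at the first offending drop, so $W_{l+1}$ contains the distinct variables $r_1,\dots,r_l$.

Let $e_i=0$ for short $i$. For long $i$, let $e_i=c_i-1$ if $y^i$ was omitted, and $e_i=c_i$ otherwise. The shortened chain has $L=l+\sum e_i$ vertices. For long $i$,

$$|W_i|-|W_{i+1}|=c_i-1+|V_i\setminus S_i| .$$

By the first kind of omission, $e_i\le|W_i|-|W_{i+1}|$ for every $i$. Since $l\le|W_{l+1}|$, summation gives

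$$l+\sum_{i\ge j}e_i\le|W_j|\qquad(1\le j\le l+1). \tag{7}$$

Taking $j=1$ gives $L\le n$. Next let $g$ be the first long index and take $j=g+1$. This gives

$$L\le e_g+|W_{g+1}|=|S_g|+2-(c_g-e_g).$$

Either $|S_g|\le m-1$, or $|S_g|=m$ and $y^g$ was omitted. In both cases $L\le m+1$. This contradicts the Corollary. ∎

## 4. The Critical Angle

The counterexamples have one feature in common: no base point has all but one of the variables free. We construct them with $M$ or $N$ constraints. Any further constraints may be taken to be $0^Tx\le1$, which never enter.

### Proof of Theorem 2(b)

Apply Lemma 1(b) to $Q_0$ to obtain a matrix $W=(w_1,\dots,w_M)$ with independent columns, such that $H=W^TQ_0W$ satisfies (4). Put

$$y^*_j=H_{jj},\qquad A=Q_0WH^{-1},\qquad a=0,\qquad d_0=-H^{-1}y^* .$$

Then $Q=H^{-1}$ is positive definite and $y=y^*+Hz$. The unique solution of (3) is $y^*>0$.

By Lemma 2(i), a run that reaches $y^*$ must pass through a base point at which exactly one variable $j$ is restricted. There $z$ is a multiple of $e_j$, and $y_j=0$ forces $z=-e_j$. But then $y_{j-1}=H_{j-1,j-1}-H_{j-1,j}<0$, which is impossible. ∎

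### Proof of Theorem 1(b)

For $n\le m$ this is Theorem 2(b). Otherwise $N=m+1$. Apply Lemma 1(b) to $Q_0$ to obtain the vertices $w_1,\dots,w_N$ of a simplex, with barycentric coordinates $\lambda_j(x)$. Take $a=0$ and the constraints $\lambda_j(x)\le0$.

These are infeasible, since $\sum\lambda_j=1$. The null vectors of $A$ are the multiples of $(1,\dots,1)^T$, so every certificate has full support. To stop, a run again needs a base point with exactly one restricted variable $j$.

At such a point $x=w_j$, so $Ay=-Q_0w_j$. Multiplying by $(w_{j-1}-w_j)^T$ gives

$$y_{j-1}-y_j=H_{jj}-H_{j-1,j}<0 .$$

As $y_j=0$, this is impossible. ∎

### Proof of Theorem 2(a)

When $A_S$ has independent columns, let $y^S$ be the unique point supported in $S$ with $z_S=0$. Call $S$ *positive* if $y^S$ is positive on $S$. By Carathéodory's theorem, some solution of (3) equals $y^S$ for a positive set $S$, and $|S|\le M$.

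We show that a suitable element can be removed from any nonempty positive set $S$ so as to leave a positive set. Put $y=y^S$, $H=(Q_{SS})^{-1}$ and $G_{ij}=H_{ij}/(y_iy_j)$, so that $\varphi(G)\le\varphi(Q_0)$. On $S$,

$$y^{S\setminus\{j\}}=y-(y_j/H_{jj})He_j .$$

Thus $S\setminus\{j\}$ is positive exactly when $G_{ij}<G_{jj}$ for all $i\ne j$.

If no $j$ has this property, choose for each $j$ an index $i(j)\ne j$ with $(e_j-e_{i(j)})^TGe_j\le0$. The map $j\mapsto i(j)$ has a cycle of length between 2 and $M$. Summing around it contradicts Lemma 1(a).

We obtain a chain of positive sets from the empty set to $S$, growing by one element at a time. At $y^{S\setminus\{j\}}$ we have $z_j=-y_j/H_{jj}<0$, so $j$ may enter. By Lemma 2(iii), one step then leads to $y^S$. The same holds at every link of the chain. ∎

## 5. Lemke's Rule

### Proof of Theorem 3(a)

An infinite run has infinitely many stages. Two of them start with the same free set, at points $y$ and $y'$, and are at most $2^n-1$ stages apart. Between them there are as many drops as stages. Also $y'\to y$, since $z(y)^T(y-y')=0$.

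The intervening base points and drop points therefore form a closed chain of fewer than $2^{n+1}$ arrows. By the Corollary and Lemma 2(ii), all these points coincide.

In each of these stages $z_r$ stays negative, so $r$ is not free at the end. Some other variable is dropped before $r$. The free set thus shrinks in every stage and cannot recur. ∎

### Proof of Theorem 3(b)

It suffices to treat $n=3k$ with $k\ge3$, since we can append uncoupled variables with $z_i=1+y_i$. Put $L=2^k$ and $\psi=2\pi/L$. We construct a polytope with a long circuit of edges, and then make the method follow that circuit.

*A cube over a polygon.* Let $q_t$ be the unit vector in the plane with argument $(2t+1)\pi/L$, for $t$ modulo $L$. Let $\nu_j$ be the unit vector with argument $2^j\pi/L+\pi/2$. For $0\le t<2^{j-1}$ we have $\nu_j^Tq_t<0$, and reflection in the line $\nu_j^\perp$ sends $q_t$ to $q_{2^j-1-t}$.

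Following [4, 7], introduce variables $\alpha_j,\beta_j\ge0$ of *level* $j=1,\dots,k$, subject to

$$\alpha_j+\beta_j=-2\nu_j^T\xi_{j-1},\qquad\text{where}\quad \xi_j=q_0+\sum_{i\le j}\alpha_i\nu_i . \tag{8}$$

The point $\xi_j$ lies between $\xi_{j-1}$ and its reflection. By induction it lies in the convex hull of $q_0,\dots,q_{2^j-1}$, so the right side of each equation is positive. Hence (8) defines a combinatorial cube, with exactly one variable of each level zero at each vertex.

The affine map $\xi=\xi_k$ sends the vertices bijectively to the $q_t$. Write $v_t$ for the vertex over $q_t$. Then $t$ is the bitwise sum modulo 2 of the numbers $2^j-1$ for which $\beta_j=0$. The edge of level $j$ thus reverses the last $j$ binary digits of $t$. In particular $v_t$ and $v_{t+1}$ are adjacent.

Let $R$ be the rotation through $-\psi$. Define the *slope* of a directed edge from $v$ to $v'$, at a point $y$ of that edge, as

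$$(\xi(v')-\xi(v))^TR\,\xi(y).$$

The edge from $v_t$ to $v_s$ has slope $\cos((s-t+1)\psi)-\cos\psi$ at $v_t$. Since $s-t$ is odd,

$$\text{the slope at } v_t \text{ is positive if } s\equiv t-1,\text{ and negative otherwise.} \tag{9}$$

Applying (9) at both ends shows that the edge from $v_t$ to $v_{t+1}$ has negative slope throughout.

*Cutting the cube.* Consider the following $k-1$ faces, each of the form $s_1=\dots=s_h=0$:

$$(s_1,\dots,s_h)=(\alpha_1,\dots,\alpha_{h-1},\beta_h)\quad(2\le h\le k-1),$$

$$(s_1,\dots,s_h)=(\alpha_1,\dots,\alpha_{k-1})\quad(h=k-1).$$

They are pairwise disjoint, and their vertices are the $v_t$ with $t\equiv0$ or $3\pmod4$. For $t\equiv3\pmod 4$, the edge from $v_t$ to $v_{t+1}$ lies in one of them and has level $h+1$.

Cut off each face by a new variable

$$\sigma=\sum_{i\le h}s_i/\eta^i-1\ge0 .$$

For small $\eta>0$ the cuts are disjoint and remove no other vertices. The result is a polytope $X$ with exactly $k$ zero variables at each vertex.

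A removed vertex $v_t$ is replaced by vertices $v_{t,1},\dots,v_{t,h}$, where $v_{t,i}$ is the point with $s_i=\eta^i$ on the old edge of level $i$. The edges at $v_{t,i}$ are as follows:

* increasing $s_j$, for $j\ne i$, leads to $v_{t,j}$;
* increasing the zero variable of a level $j>h$ leads to $v_{s,i}$, where $v_s$ is the old neighbor of level $j$;
* increasing $\sigma$ continues along the old edge of level $i$.

Let $\gamma_i$ be the slope at $v_t$ of the old edge of level $i$, per unit of $s_i$. The slope from $v_{t,i}$ to $v_{t,j}$ is

$$\eta^j(\gamma_j+O(\eta))-\eta^i(\gamma_i+O(\eta))$$

throughout that edge. For small $\eta$ it has the sign of $\gamma_j$ if $j<i$, and the sign of $-\gamma_i$ if $j>i$. The slopes of the other edges are close to the old ones.

Order the variables by level, and place each $\sigma$ directly after its level $h+1$. At a vertex, choose the first zero variable whose edge starts with negative slope. For $t\equiv1\pmod4$, the signs just found give the following table.

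| Vertex | Earlier edges, all of positive slope | Edge chosen | Next vertex |
|---|---|---|---|
| $v_t$ | level 1 | level 2 | $v_{t+1}$ |
| $v_{t+1}$ | none | level 1 | $v_{t+2,1}$ |
| $v_{t+2,1}$ | none | $s_2$ | $v_{t+2,2}$ |
| $v_{t+2,2}$ | $s_j$ for $j\ne2$ | level $h+1$ | $v_{t+3,2}$ |
| $v_{t+3,2}$ | none | $s_1$ | $v_{t+3,1}$ |
| $v_{t+3,1}$ | $s_j$ for $j\ne1$, and level $h+1$ | $\sigma$ | $v_{t+4}$ |

Here we used $\gamma_1>0>\gamma_2$ at $v_{t+2}$ and $\gamma_1<0$ at $v_{t+3}$, which follow from (9). The chosen edges form a circuit, and each has negative slope throughout, endpoints included.

*The problem.* Let $J$ and $Z$ be the sets of positive and zero variables at $v_1$. Write the equations of $X$ as $y_J+Ty_Z=b_J$, with $b_J>0$. Append a variable $y_0$, last in the order, and the equation

$$y_0-\kappa\sum_{j\in Z}y_j=1,\qquad \kappa>\max_j\sum_i|T_{ij}|\,b_i .$$

This variable is positive on $X$, so it does not affect the edges. There are now $3k$ variables. Write all the equations as $Ey=b$, write $\xi(y)=q_0+\Pi y$, and define

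$$z(y)=E^T(Ey-b)+\varepsilon\,\Pi^TR\,\xi(y)+\varepsilon^2y . \tag{10}$$

The matrix $Q=E^TE+\varepsilon\Pi^TR\Pi+\varepsilon^2I$ is positive definite, and $\varphi(Q)\le\psi$. We show that for small $\varepsilon>0$, a run that always enters the first variable with $z_r<0$ follows the circuit.

*Reaching the circuit.* Let $S\subset J$. As $\varepsilon\to0$, the point $y^S$ tends to $b_S$ on $S$. Its slacks tend to $-b_i<0$ on $(J+0)\setminus S$, and to positive numbers on $Z$, by the choice of $\kappa$. Also $y^{J+0}$ tends to $v_1$.

Hence the variables of $J+0$ enter in order, each in one step and without a drop. Lemma 2(iii) applies here to every run, since so far no null exchanges are called for.

*Following an edge.* Let $v,v'$ be consecutive vertices of the circuit, with positive sets $S$ and $S'=(S+r)\setminus\{j\}$. As $\varepsilon\to0$, the point $y^S$ tends to $v$. For $i\notin S$, let $u^i$ be the edge direction at $v$, so that $Eu^i=0$, $u^i_i=1$ and $\operatorname{supp}u^i\subset S+i$. Then

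$$z_i(y^S)=(u^i)^Tz(y^S)=\varepsilon\big[(\Pi u^i)^TR\,\xi(v)+o(1)\big].$$

By the table, $r$ enters. We must show that the stage ends with free set $S'$.

First we show that an arrow cannot lead away from $X$. Suppose that, along a sequence $\varepsilon\to0$, we have arrows $p\to p'$ with $p'\ge0$, with $p$ bounded, and with $Ep$ tending to $b$. The last two terms of (10) form a monotone map, so the arrow gives

$$\|Ep'-b\|^2\le\|Ep'-b\|\,\|Ep-b\|+O(\varepsilon)(1+\|p'\|).$$

Since $X$ is bounded, $\|p'\|=O(\|Ep'\|)$ for $p'\ge0$. Hence $Ep'$ tends to $b$. So $p'$ is bounded and its limit points lie in $X$.

Now suppose that the stage failed to end with $S'$ along some sequence $\varepsilon\to0$. There is no certificate, because $Q$ is nonsingular. After passing to a subsequence, $p_1$ converges to a point of $X$ supported in $S+r$, that is, to a point of the edge $[v,v']$.

If there were no drop, we would have $(u^r)^Tz(p_1)=0$. Dividing by $\varepsilon$ and taking the limit would give a point of zero slope on the edge, which is impossible. So some variable is dropped at $p_1$, and by Lemma 2(ii) it belongs to $S$. The only variable of $S$ that vanishes anywhere on the edge is $j$. Thus $j$ is dropped.

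The next point $p_2$ is supported in $S'$ and so converges to $v'$, which is positive on $S'$. For small $\varepsilon$ it cannot be a drop point. The stage therefore ends with free set $S'$, contrary to our supposition.

The circuit is finite, so one value of $\varepsilon$ serves for all its edges, whatever selections are made in Case I.

*Scaling.* Number the variables in the chosen order, and let $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^n)$. Replace $y$ by $D^{-1}y$ and $z$ by $Dz$. This preserves base points, arrows, the angle, and the properties in Lemma 2. So the preceding argument applies with the same $\varepsilon$.

For small $\delta>0$, at each of the finitely many base points concerned, the first negative slack is also the unique most negative one. Lemke's rule therefore follows the circuit forever.

Finally take $A=I$, $a=0$, $Q_0=(DQD)^{-1}$ and $d_0=Dz(0)$. The resulting problem (3) has a positive definite matrix, and hence a solution. ∎

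## 6. An Example

Let $m=2$ and $n=4$, with $a=0$, $d_0=-(2,2,2,2)^T$, and

$$Q_0^{-1}=\begin{bmatrix}2&3\\-3&2\end{bmatrix},\qquad A=\begin{bmatrix}1&0&-1&0\\0&1&0&-1\end{bmatrix}.$$

The constraints are infeasible. Here $\tan\varphi(Q_0)=3/2$, so the angle is about $56.3^\circ$, below the critical $60^\circ$. The derived matrix is

$$Q=\begin{bmatrix}2&3&-2&-3\\-3&2&3&-2\\-2&-3&2&3\\3&-2&-3&2\end{bmatrix}.$$

*Stage 1.* All four slacks are equal. Entering variable 1 gives $y=e_1$ and $z=(0,-5,-4,1)^T$.

*Stage 2.* Variable 2 enters along $u=(-\tfrac32,1,0,0)^T$. Its slack would vanish at step length $10/13$, but variable 1 is dropped at $2/3$. One Case I iteration then gives $y=e_2$ and $z=(1,0,-5,-4)^T$.

*Stage 3.* In the same way 3 enters and 2 is dropped, giving $y=e_3$ and $z=(-4,1,0,-5)^T$.

*Stage 4.* Both rules permit the selections made so far. Lemke's rule now enters 4. Since $Q$ is circulant, it continues through $e_4,e_1,e_2,\dots$ forever. The stack rule passes over variable 2, whose slack is positive, and enters 1. Its direction $e_1+e_3$ is a certificate, and it stops.

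## 7. Discussion

Problem (3) can be solved at every angle by other means, such as Lemke's later complementary pivoting method [10]. The results here concern dual methods that keep the multipliers non-negative and ignore the other violated constraints while working on one. For the two such methods considered, Theorems 1 and 2 give conditions of the kind requested in [3], expressed in terms of $Q_0$ and the dimensions alone.

In the symmetric case the selection rule has no bearing on termination. Without symmetry, when $m=n$, it makes the difference between tolerating every angle below $\pi/n$ and tolerating only $2^{-\Theta(n)}$. Lemma 3 explains the gap: a failure of the stack rule yields a closed chain of at most $n$ arrows, however long the run has been.

Several ideas are borrowed. Free columns go back to Beale [2], and Lemma 1 is essentially Asplund's [1]. Last-in-first-out selection was used by Zhang [11] against degenerate cycling in the simplex method. For symmetric matrices, the removal step in Theorem 2(a) corresponds to Leamer's result [8] on the signs of regression coefficients. The cube (8) is the reflection construction of Ben-Tal and Nemirovski [4], in the form given by Kaibel and Pashkovich [7]. Disser and Mosis [5] use a heavy penalty to make Wolfe's method follow simplex pivots, and (10) is a device of the same kind. Their problems are symmetric, and their runs are long but finite.

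Three points are not settled here.

1. We have not treated equality at the critical angles.
2. For problems known to have a solution, with $n>m$ and $\pi/(m+1)\le\varphi(Q_0)<\pi/m$, some run stops, but we do not know whether the stack rule does.
3. The exponent in the tolerance of Lemke's rule is located only between about $n/3$ and $n$.
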